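# Multiplayer Speedup Without Communication for Bernoulli Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ players searching $K^M$ joint arms for the one with the larger Bernoulli mean. Each receives an independent reward and sees nothing of the others' actions or rewards. Pooling the rewards would make the search $M$ times faster than it is for one observer, and we ask how much of this speedup the team can realize. For small gaps the optimal speedup is $\Theta(\log M)$. When the means approach zero or one at a fixed odds ratio, it is $\exp(\Theta(\sqrt{\log M}))$. The team therefore gains an unbounded but subpolynomial factor, and the Kullback–Leibler (KL) divergence does not determine that factor. We give two algorithms, `mRelay` and `mFlag`, and a regret lower bound that covers all adaptive strategies.

**Index Terms:** Multiplayer bandits, information asymmetry, Bernoulli rewards, speedup, lower bounds

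## I. Introduction

For a single learner, the cost of discarding a bad arm in a bandit problem is set by a KL divergence [1], [2]. A learner who reads $M$ independent rewards per pull collects evidence $M$ times faster.

In the framework of Chang et al. [3], [4], these rewards belong to different players, each of whom controls one component of a joint arm. In Problem A the reward is common and actions are hidden. In Problem B rewards are independent and actions are visible. In Problem C rewards are independent and actions are hidden. Nguyen, Parada and Chang [5] treat Bernoulli rewards and show that KL-based bounds help most near zero and one. In Problem B they obtain a factor $1/M$ in an additive term, and they ask whether visible deviations can be used to pool samples. Such pooling is carried out for continuous actions in [6].

Problem C has no visible deviations, and the guarantees for it in [3], [5], [7], [8] are no better than those of one observer. Xu, Nguyen and Chang [8] explore uniformly and leave open whether a non-uniform schedule can do better. Their lower bound, for Gaussian rewards, is argued from one player's reward stream.

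We ask how many of its $M$ streams a team can use in Problem C, and whether the number changes near zero and one. We study the standard hard instance, in which one joint arm has mean $q$ and all others have mean $p<q$. The players cannot signal through rewards here, except by playing the arm they are looking for.

**Contributions.** Let $S$ be the optimal speedup over one observer, defined in (2), and put
$$\omega=\log\frac{q(1-p)}{p(1-q)},\qquad y=\omega\log M .$$
Suppose that $\omega$ is bounded and $D_{KL}(p,q)\le 1/M$, so that pooling would give a speedup of order $M$. Theorems 4, 5 and 9 show that
$$c\max\Big\{\frac{\log M}{1+y},\ \frac{e^{\sqrt y/2}}{\log M}\Big\}\ \le\ S\ \le\ C\,e^{19\sqrt y}\log M. \tag{1}$$
Thus $S=\Theta(\log M)$ for **small gaps** ($y\le1$), and $S=\exp(\Theta(\sqrt{\log M}))$ for **rare outcomes** ($\omega$ fixed). Over the whole range, $\log S=\Theta(\sqrt y+\log\log M)$.

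For example, the three pairs
$$(p,q)=\Big(\tfrac12,\ \tfrac12+\tfrac1{2\sqrt M}\Big),\qquad \Big(\tfrac1M,\ \tfrac2M\Big),\qquad \Big(1-\tfrac2M,\ 1-\tfrac1M\Big)$$
have divergences of the same order. They need the same order of pulls for one observer, and also for a team that pools. In Problem C the first needs more pulls than the other two by a factor $\exp(\Theta(\sqrt{\log M}))$.

Speedups have been studied for players who pull separate arms and exchange a few rounds of messages [9], [10]. Rules in which one alarm decides are known to be weak in distributed testing [11], but there the decision rule is imposed and players do not affect each other's data. Our algorithms adapt win-stay, lose-shift play [12] and the content and discontent states of [13]. Our lower bound charges information to an entropy budget, an idea used for regret upper bounds in [14].

## II. Problem Setting and Preliminaries

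Each player has $K$ actions, identified with the integers modulo $K$, where $2\le K\le M$. Write $N=K^M$. In round $s$, player $j$ chooses $A_{j,s}$ using its own past rewards. It then receives a Bernoulli reward $X_{j,s}$ whose mean is that of the joint arm $\mathbf A_s$, independently of the other players.

A uniformly random arm $\mathbf a^*$ has mean $q$ and the rest have mean $p$, where $0<p<q<1$ are known. Private coins and random choices agreed before play are allowed. Since $\mathbf a^*$ is random, they can be fixed without increasing the regret.

Let $\Delta=q-p$ and $D=D_{KL}(p,q)$, and let $n_{\mathbf a}(T)$ count the pulls of $\mathbf a$. The regret is $R_T=\Delta\,\mathbb E[T-n_{\mathbf a^*}(T)]$. With known means it can remain bounded [15], so we define
$$R^*=\inf_{\text{strategies}}\ \lim_{T\to\infty}R_T,\qquad S=\frac{N\Delta/D}{R^*}. \tag{2}$$

**Standing assumptions.** Fix any $\bar\omega>0$. We assume that $\omega\le\bar\omega$, that $D\le1/M$, and that $M$ is large enough in terms of $\bar\omega$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\bar\omega$. Note that $e^{\sqrt y}=M^{o(1)}$.

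Put $v=p(1-p)$, $r=\Delta/v$ and $h^2=r\Delta$. For a reward $X$, let $Y=r(X-p)$, so that $1+Y$ is the likelihood ratio of $q$ to $p$. Under mean $p$,
$$\mathbb EY=0,\quad \mathbb EY^2=h^2,\quad |Y|\le r,\quad e^{-\omega}\le1+Y\le e^{\omega}.$$
Since $1-e^{-\omega}\le r\le e^\omega-1$ and $D=\mathbb E[Y-\log(1+Y)]$, we have $r\asymp\omega$ and $D\asymp h^2$.

A player *tests* an arm from $t$ pulls by accepting it if the sample mean exceeds $(p+q)/2$. By the Chernoff bound, the test errs with probability at most $e^{-cDt}$.

**Remark 1 (Problems A and B).** A planner reading $m\le M$ streams needs $\Theta(N/(mD))$ pulls to find $\mathbf a^*$ with constant probability. Sequential tests of one arm at a time give the upper bound, and the usual change of measure [2] gives the lower bound. Problem A is the case $m=1$, so there $S\asymp1$. In Problem B the players can spend every second round displaying their last reward bits as actions. This emulates $m=M$, and with the next lemma it gives $S\asymp M$.

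Our algorithms produce a *list* of joint arms. Each player knows only its own component of each entry, which is enough for the team to play that entry.

**Lemma 2 (From a list to bounded regret).** Suppose a procedure of $T_0$ rounds produces a list of $N'\le N$ entries that, for every $\mathbf a^*$, contains $\mathbf a^*$ with probability at least $c$. Then
$$R^*\le C\Delta\big(T_0+(N'+M)(\log M)/D\big).$$

*Proof: Selection.* Test each entry with $O((\log M)/D)$ pulls and error $M^{-3}$. Divide the list into cells of at most $M$ entries. In each cell, every player keeps its component of the first entry it accepts, or of the first entry if it accepts none. In a given cell containing $\mathbf a^*$, all tests are correct with probability at least $1-1/M$, and the kept components then form $\mathbf a^*$.

Test the $\lceil N'/M\rceil$ resulting arms with $O(M(\log M)/D)$ pulls each and error $1/(M^2N)$. Every player outputs its component of the first arm it accepts, or an arbitrary action if it accepts none. The whole search finds $\mathbf a^*$ with probability at least $c/2$, in $T_1=O(T_0+(N'+M)(\log M)/D)$ rounds.

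*Repetition.* All players start *discontent*. In epoch $k\ge1$, discontent players run the search afresh and hold its output, while content players repeat the action they hold. The held joint arm is then tested with $O(\log(M(k+1))/D)$ pulls and error $(k+1)^{-3}/M$. A player becomes content exactly when it accepts.

Let $\rho_k$ be the probability that epoch $k$ does not end with everyone content at $\mathbf a^*$, with $\rho_0=1$. If all final tests of an epoch are correct, the only other outcome is that everyone is discontent. Hence
$$\rho_{k+1}\le(1-c/2)\rho_k+2(k+1)^{-3},$$
so $\rho_k=O((k+1)^{-3})$. Epoch $k+1$ incurs regret with probability at most $\rho_k$. Summing over epochs proves the claim. $\square$

## III. Small Gaps: A Relay of Alarms

A player who distrusts the current arm can move the whole team off it by changing one component. In `mRelay`, groups of players take turns holding this veto. Nobody needs to know whether a move has occurred.

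---
**Algorithm 1** `mRelay`

**Require:** Stage length $n$, and $L\le\sqrt M$ disjoint groups of $G=\lfloor M/L\rfloor$ players

1. Perform $\lceil N/L\rceil$ independent runs of lines 2–4.
2. Start at an agreed, uniformly random joint arm.
3. For $j=1,\dots,L$, play the current arm $n$ times. Each member of group $j$ then decides, from its rewards in this run and a private coin, whether to raise an *alarm*. If it does, it adds $1$ to its action.
4. Append the final arm to the list.
---

**Lemma 3 (Relay bound).** Suppose a member's alarm probability is

(a) at least $1/(2G)$ if its rewards in the run are independent with mean $p$;

(b) at most $\varepsilon_u/G$ if those of the last $u\ge1$ stages have mean $q$ instead, where $\sum_{u=1}^L\varepsilon_u\le C$.

Then
$$1/S\le C\big(nD+(\log M)/L\big). \tag{3}$$

*Proof:* First give every arm mean $p$. Each stage ends in a move with probability at least $1-e^{-1/2}>1/3$. No move returns to an earlier arm, because the groups are disjoint. A run therefore plays at least $L/3$ distinct arms in expectation. The shifts are independent of the uniform start, so the run reaches any given arm with probability at least $L/(3N)$.

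The true run agrees with this one until it reaches $\mathbf a^*$. The event that it first does so at stage $j$ depends only on the start and on the groups before $j$. Given this event, no further alarm occurs with probability at least $\prod_u(1-\varepsilon_u/G)^G\ge c$.

Each entry thus equals $\mathbf a^*$ with probability at least $cL/N$, and the list contains $\mathbf a^*$ with constant probability. Apply Lemma 2 with $T_0\le2Nn$ and $N'+M\le3N/L$. $\square$

**Theorem 4.** The optimal speedup satisfies $S\ge c(\log M)/(1+y)$.

*Proof:* Take $L=\lfloor\sqrt M\rfloor$ and $n=\lceil 2/\Delta+4/(h^2\log G)\rceil$. Let $X_{(t)}$ be a member's $t$-th most recent reward in the run. The member raises an alarm with probability $\min\{1,W/G\}$, where
$$W=\prod_{t\ge1}\big(1-\theta_t(X_{(t)}-p)\big),\qquad \theta_t=\frac{2}{\Delta(n+t)}\le1 .$$
Under mean $p$, we have $\mathbb EW=1$ and
$$\mathbb EW^2=\prod_t(1+\theta_t^2v)\le e^{4/(h^2n)}\le G.$$
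Since $\min\{1,x\}\ge x-x^2/4$, the alarm probability is at least $3/(4G)$.

If the last $u$ stages have mean $q$, then
$$\mathbb EW=\prod_{t=1}^{un}\Big(1-\frac2{n+t}\Big)=\frac{(n-1)n}{(n+un-1)(n+un)}\le\frac1{(1+u)^2}.$$
Lemma 3 applies, and $nD\le C(r+1/\log M)\le C(1+y)/\log M$. $\square$

**Where the logarithm enters.** Each member needs an alarm probability of only about $1/G$. It can therefore tolerate a second moment $\mathbb EW^2$ as large as $G$, which permits stages shorter than $1/D$ by a factor $\log G$.

## IV. Rare Outcomes: Means Near Zero or One

When one outcome is rare, a large team contains players who see it many times in a short stage. A burst of failures is a reason to leave an arm, which suits the relay. A burst of successes is a reason to move to an arm, which calls for a second algorithm. Let $\mathbf e_i$ be the $i$-th unit vector.

---
**Algorithm 2** `mFlag`

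**Require:** Sample size $n$, reduction factor $L$

1. Play every joint arm $n$ times in an agreed order. Each player privately *flags* some arms.
2. Draw $\lceil N/L\rceil$ agreed, independent, uniformly random *bases*.
3. Form one list entry from each base $\mathbf b$. Player $i$ uses $b_i+1$ if it flagged $\mathbf b+\mathbf e_i$, and $b_i$ otherwise.
---

**Theorem 5.** The optimal speedup satisfies $S\ge c\,e^{\sqrt y/2}/\log M$.

*Proof:* By Theorem 4, we may assume that $y$ exceeds a large constant. Then $f=\min\{p,1-p\}$ satisfies $f\le2h^2/r^2\le C(\log M)^2/M$.

*Step 1 (Bursts).* Set
$$k=\lceil(\log M)/\sqrt y\rceil,\quad \mu=ke^{-\sqrt y/2},\quad n=\lceil\mu/f\rceil,\quad L=\lceil e^{\sqrt y}\rceil .$$
For large $M$ we have $n\ge k$, $nf\le2\mu$ and $\sqrt y\le\omega k\le2\sqrt y$. Consequently
$$n\Delta\le 2r\mu\le C\sqrt y\,e^{-\sqrt y/2}\le C,\qquad nD\le Ce^{-\sqrt y/2}\log M .$$
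It suffices to establish (3) for these $n$ and $L$.

A *burst* is the event that the rare outcome occurs exactly $k$ times in $n$ pulls. Write $\varphi_p$ and $\varphi_q$ for its probabilities under the two means. Then
$$\varphi_p\ge(nf/k)^ke^{-2nf}\ge e^{-k\sqrt y/2-4\mu}\ge M^{-3/4},$$
because $k\sqrt y\le\log M+\sqrt y$ and, for large $y$, $4\mu\le(\log M)/8$.

*Step 2 (Rare failures).* If $p>1/2$, then
$$\varphi_q/\varphi_p=e^{-\omega k}(q/p)^n\le C/L.$$
Run `mRelay`. A member who sees a burst in the latest stage raises an alarm with probability $1/(G\varphi_p)\le1$. Lemma 3 applies with $\varepsilon_u=C/L$.

*Step 3 (Rare successes).* If $p\le1/2$, then
$$\varphi_q/\varphi_p=e^{\omega k}\big(1-\Delta/(1-p)\big)^n\ge cL.$$
Run `mFlag`. A player who sees a burst on an arm flags it with probability $1/(M\varphi_p)$. Flags are independent across player–arm pairs. Their probability is $1/M$ at suboptimal arms and at least $cL/M$ at $\mathbf a^*$.

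Call the base $\mathbf a^*-\mathbf e_i$ *good* if player $i$ flagged $\mathbf a^*$ and no player $j\ne i$ flagged $\mathbf a^*-\mathbf e_i+\mathbf e_j$. A good base produces the entry $\mathbf a^*$.

Different values of $i$ involve disjoint sets of player–arm pairs. The number $Z$ of good bases is therefore binomial, with mean at least $cL$. By the Paley–Zygmund inequality, $Z\ge cL/2$ with constant probability. Given $Z$, line 2 draws a good base with probability at least $1-e^{-Z/L}$. Lemma 2 now gives (3). $\square$

## V. Lower Bound: Arbitrary Strategies

We show that, while no player has strong evidence about $\mathbf a^*$, the team plays it little more often than a random arm. Bounding each player's influence separately would lose a factor exponential in $M$. We instead track which arm is being played when the players receive the rewards that determine their decisions.

Fix a deterministic strategy. Under $\mathbb P_0$ all arms have mean $p$, so the players' histories are independent. Unmarked expectations and entropies in this section refer to $\mathbb P_0$. Let $\mathcal F_{j,s}$ be player $j$'s history through round $s$, and let $\mathcal F_s$ be the joint history. Set
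$$x=1+\sqrt y,\qquad \Lambda=e^{x+\omega},\qquad \gamma=1/\Lambda,\qquad \nu=\gamma^2/32,$$
$$\alpha_0=\min\{\log M,\,1/r\},\qquad n=\Big\lfloor\frac{2^{-16}}{\Lambda^8h^2\log M}\Big\rfloor .$$
Since $\Lambda=M^{o(1)}$ and $h^2\le C/M$, we have $n\ge1$.

**Truncated likelihood ratios.** Let $z^{\mathbf a}_s$ indicate that round $s$ is one of the first $n$ pulls of $\mathbf a$. Starting from $\ell^{\mathbf a}_{j,0}=1$, put
$$\ell^{\mathbf a}_{j,s}=\ell^{\mathbf a}_{j,s-1}(1+z^{\mathbf a}_sY_{j,s}),$$
but *freeze* this process once $|\log\ell^{\mathbf a}_{j,s}|\ge x$. It then stays in $[\gamma,\Lambda]$.

The product $\mathcal L^{\mathbf a}_s=\prod_j\ell^{\mathbf a}_{j,s}$ is a $\mathbb P_0$-martingale and is the density of a law $\mathbb Q_{\mathbf a}$. This law agrees with the true law for $\mathbf a^*=\mathbf a$ until some factor freezes or $\mathbf a$ has been pulled $n$ times.

**Guesses.** Fix $t$ and write $\mathbf B=\mathbf A_{t+1}$. For $0\le s\le t$, define
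$$\pi_{j,s}(b)=\mathbb P_0(B_j=b\mid\mathcal F_{j,s}),\qquad d_j(s)=\mathbb E\big[1-\max_b\pi_{j,s}(b)\big],\qquad d(s)=\sum_jd_j(s).$$
Each player has a *state*, initially unsettled, which is updated at $s=0,\dots,t$ by two rules applied in order:

1. A player settled on $b$ becomes unsettled if $\pi_{j,s}(b)<1-2\nu$.
2. An unsettled player settles on $b$ if $\pi_{j,s}(b)>1-\nu$.

The *guess* $g_{j,s}$ is $b$ if player $j$ is settled on $b$ at time $s$, and $B_j$ otherwise. These objects belong only to the analysis.

**Lemma 6 (Guesses have a short description).** For each $j$ there is an $\mathcal F_{j,t}$-measurable variable $O_j$ that determines $B_j$ and variables $\hat g_{j,0},\dots,\hat g_{j,t}$ such that

(a) $\mathbb P_0(\hat g_{j,s}\ne g_{j,s})\le1/(M\Lambda)$;

(b) $\mathbb P_0(\hat g_{j,s}\ne b\mid\mathcal F_{j,s'})\le2(1-\pi_{j,s'}(b))$ for all $b$ and $s'\le s$;

(c) $\sum_jH(O_j\mid\mathcal F_{j,s})\le C\nu^{-1}(1+d(s))\log M$.

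*Proof:* Drop the index $j$. By the maximal inequality for the martingale $1-\pi_s(b)$, a player settled on $b$ at time $s$ later leaves that state with probability at most $(1-\pi_s(b))/(2\nu)$. Just after settling, this is at most $1/2$.

The expected number of further state changes is therefore at most $2$ just after settling, and at most $3$ when unsettled. From any settled state it is at most $4$ times the probability of leaving. An unsettled player has $1-\max_b\pi_s(b)\ge\nu$. Hence the expected number $\kappa(s)$ of changes after time $s$ satisfies
$$\kappa(s)\le\min\{4,\ 3d_j(s)/\nu\}.$$

Let $\hat s\in[s,t]$ be the last time with $\lfloor M\Lambda\kappa(\hat s)\rfloor=\lfloor M\Lambda\kappa(s)\rfloor$. These deterministic *grid times* number at most $4M\Lambda+1\le M^2$. Let $O$ consist of $B$ and the states at the grid times, and put $\hat g_s=g_{\hat s}$.

Part (a) follows from $\kappa(s)-\kappa(\hat s)\le1/(M\Lambda)$. The inequality in (b) holds when conditioning at time $\hat s$, by inspection of the three kinds of state. The tower property extends it to $s'$.

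For (c), suppose a variable with at most $M+1$ values can be predicted with error probability $\varepsilon$. Its entropy given the prediction is at most $4\varepsilon\log M+2M^{-3}$. This is the cross-entropy bound obtained by giving each wrong value mass $M^{-4}$.

Given $\mathcal F_{j,s}$, predict $B$ by the mode of $\pi_s$. Predict each later grid state by the preceding one, using the state at time $s$ for the first. The error probabilities sum to at most $d_j(s)+\kappa(s)$, so the chain rule gives
$$H(O_j\mid\mathcal F_{j,s})\le4(d_j(s)+\kappa(s))\log M+4/M.$$
Summing over $j$ proves (c). $\square$

**Attention.** Let $\beta_{j,s}$ be the mutual information between $O_j$ and $X_{j,s}$ given the realized history $\mathcal F_{j,s-1}$. It is $\mathcal F_{j,s-1}$-measurable, and
$$\sum_{s'=s+1}^t\mathbb E\beta_{j,s'}=H(O_j\mid\mathcal F_{j,s}). \tag{4}$$
Let $E$ be an event determined by $O_j$, and put $w=\mathbb P_0(E\mid\mathcal F_{j,s-1})$. For $0<\alpha\le1/r$,
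$$\mathbb E[Y_{j,s}\mathbf 1_E\mid\mathcal F_{j,s-1}]\le\beta_{j,s}/\alpha+2\alpha h^2w(1-w). \tag{5}$$
To see this, condition on $\mathcal F_{j,s-1}$ and note that $\log\mathbb Ee^{\pm\alpha Y}\le\alpha^2h^2$. The variational formula for relative entropy gives
$$\alpha\,|\mathbb E[Y\mid E]|\le D_{KL}(\mathbb E[X\mid E],p)+\alpha^2h^2.$$
By data processing, $w$ times this divergence is at most $\beta_{j,s}$. The same argument applies to the complement of $E$. Since $\mathbb EY=0$ and $\min\{w,1-w\}\le2w(1-w)$, (5) follows.

Define the *attention* paid to $\mathbf a$ by $J^{\mathbf a}_0=0$ and
$$J^{\mathbf a}_s-J^{\mathbf a}_{s-1}=z^{\mathbf a}_s\,\frac{\Lambda(1+\lambda^{\mathbf a}_s)}{\nu\alpha_0}\sum_j\frac{\beta_{j,s}}{\pi_{j,s-1}(a_j)},\qquad \lambda^{\mathbf a}_s=\sum_j\big(1-\pi_{j,s-1}(a_j)\big). \tag{6}$$
A zero denominator makes the sum infinite, and we use $0\cdot\infty=0$. No denominator vanishes on the event $\mathbf B=\mathbf a$.

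**Lemma 7 (Little attention gives little advantage).** Fix $\mathbf a$, a time $s\le t$ and a set $P$ of players. For $j\in P$, let $U_j$ be either $B_j$ or $\hat g_{j,s}$, and let $\zeta_j$ be $\mathcal F_{j,t}$-measurable. For $k\le s$, put
$$w_{j,k}=\mathbb P_0(U_j=a_j\mid\mathcal F_{j,k}),\qquad m_{j,k}=\ell^{\mathbf a}_{j,k}w_{j,k}+\mathbb E[\zeta_j\mid\mathcal F_{j,k}].$$
Suppose that $m_{j,k}\ge\nu\max\{w_{j,k},\pi_{j,k}(a_j)\}$ always. Then, conditionally on all rewards of the players outside $P$,
$$\mathbb E\Big[\mathbf 1\{J^{\mathbf a}_s\le1\}\prod_{j\in P}m_{j,s}\Big]\le e^2\prod_{j\in P}m_{j,0}.$$

*Proof:* Given those rewards and $\mathcal F_{k-1}$, the variables $m_{j,k}$ are independent. If $z^{\mathbf a}_k=0$ or $\ell^{\mathbf a}_j$ is frozen, then $m_{j,k}$ has mean $m_{j,k-1}$. Otherwise the mean changes by
$$\ell^{\mathbf a}_{j,k-1}\,\mathbb E[Y_{j,k}\mathbf 1\{U_j=a_j\}\mid\mathcal F_{j,k-1}].$$
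Write $\pi_j=\pi_{j,k-1}(a_j)$, and apply (5) with $\alpha=\alpha_0/(1+\lambda^{\mathbf a}_k)$. By Lemma 6(b) and the hypothesis, the change is at most
$$m_{j,k-1}\,\frac\Lambda\nu\Big(\frac{\beta_{j,k}}{\alpha\pi_j}+4\alpha h^2(1-\pi_j)\Big).$$
These relative changes sum to at most $J^{\mathbf a}_k-J^{\mathbf a}_{k-1}+4\Lambda\alpha_0h^2/\nu$, and the last term is at most $1/n$. Hence
$$\exp\Big(-J^{\mathbf a}_k-\frac1n\sum_{k'\le k}z^{\mathbf a}_{k'}\Big)\prod_{j\in P}m_{j,k}$$
is a nonnegative supermartingale. The claim follows from $\sum_kz^{\mathbf a}_k\le n$. $\square$

An arm can thus gain much only by receiving attention. The next proof shows that attention is of little use while $d(s)$ is large, because some undecided player is likely to end up elsewhere. Once $d(s)$ is small, Lemma 6(c) leaves little attention to spend.

**Lemma 8 (Advantage in one round).** For every $t$,
$$\sum_{\mathbf a}\mathbb Q_{\mathbf a}(\mathbf A_{t+1}=\mathbf a)\le\Gamma:=C\Lambda^{10}(1+y).$$

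*Proof: Step 1 (Decomposition).* The sum equals $\sum_{\mathbf a}\mathbb E[\mathcal L^{\mathbf a}_t\mathbf 1\{\mathbf B=\mathbf a\}]$. Insert the pathwise inequality
$$1\le\mathbf 1\{J^{\mathbf a}_t\le1\}+\sum_{s=0}^{t-1}(J^{\mathbf a}_{s+1}-J^{\mathbf a}_s)\,\mathbf 1\{J^{\mathbf a}_s\le1\}. \tag{7}$$
Apply Lemma 7 to all players with $U_j=B_j$ and $\zeta_j=0$. The first term of (7) contributes at most $e^2\sum_{\mathbf a}\prod_j\pi_{j,0}(a_j)=e^2$. It remains to bound the contribution of each $s<t$.

*Step 2 (Rounds after $s$).* Imagine a controller who sees player $j$'s history and decides before each round whether to update $\ell^{\mathbf a}_j$. It obeys the freezing rule and has $n-\sum_{k\le s}z^{\mathbf a}_k$ updates left. Let $V^{\mathbf a}_{j,s}$ be the largest conditional expectation of $\ell^{\mathbf a}_{j,t}\mathbf 1\{B_j=a_j\}$ that it can achieve from time $s$.

The actual update in each round is one of the controller's options, and the players' next rewards are independent. By dynamic programming, $\prod_jV^{\mathbf a}_{j,s}$ is a supermartingale, so
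$$\mathbb E[\mathcal L^{\mathbf a}_t\mathbf 1\{\mathbf B=\mathbf a\}\mid\mathcal F_s]\le\prod_jV^{\mathbf a}_{j,s}.$$
Write $\ell=\ell^{\mathbf a}_{j,s}$ and $\pi=\pi_{j,s}(a_j)$. Under any control, the final likelihood ratio lies in $[\gamma,\Lambda]$, has mean $\ell$, and has standard deviation at most $\Lambda h\sqrt n\le\gamma\nu/8$. Therefore
$$V^{\mathbf a}_{j,s}\le\min\{\Lambda\pi,\ \ \ell-\gamma(1-\pi),\ \ \ell\pi+\gamma\nu/8\}. \tag{8}$$

Abbreviate $A_j=A_{j,s+1}$ and $u_j=1-\pi_{j,s}(A_j)$. Only the arm $\mathbf A$ receives attention in round $s+1$. In the $i$-th summand of (6), use $V^{\mathbf A}_{i,s}\le\Lambda\pi_{i,s}(A_i)$ and
$$1+\lambda^{\mathbf A}_{s+1}\le2+\sum_{j\ne i}u_j\le\nu^{-1}\prod_{j\ne i}e^{\nu u_j}.$$
The contribution of $s$ is then at most
$$\frac{\Lambda^2}{\nu^2\alpha_0}\sum_i\mathbb E[\beta_{i,s+1}\Phi_i],\qquad \Phi_i=\sum_{\mathbf a:\,a_i=A_i}\mathbf 1\{J^{\mathbf a}_s\le1\}\prod_{j\ne i}\mathbf 1\{A_j=a_j\}V^{\mathbf a}_{j,s}e^{\nu u_j}. \tag{9}$$

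*Step 3 (One player's factor).* Fix $j\ne i$, drop its index, and write $b=a_j$. Let $\tau(b)=\mathbb P_0(g_s=b\mid\mathcal F_{j,s})$. This is a point mass if the player is settled, and equals $\pi_s$ otherwise. Let $\chi$ indicate that the player is settled on $A$, and put
$$\xi(b)=-\tfrac\gamma2\,\tau(b)\big(\mathbf 1\{A\ne b\}+u\chi\big)+\tfrac{3\gamma}{16}\,u\,\mathbf 1\{A=b\}+\nu\big(\pi_s(b)-\tau(b)\big)_+ .$$
The first bracket is at most $1$ whenever $\tau(b)>0$. We claim that
$$\mathbf 1\{A=b\}Ve^{\nu u}\le\ell\,\tau(b)+\xi(b),\qquad \sum_b\xi(b)\le-\gamma u/4. \tag{10}$$
For $b\ne A$, the first inequality holds because $\ell\ge\gamma$. For $b=A$, we have $Ve^{\nu u}\le V+2\nu\Lambda u=V+\gamma u/16$, and (8) covers the three cases:

- If the player is settled on $A$, then $\tau(A)=1$ and $V\le\ell-\gamma u$.
- If it is settled elsewhere, then $u\ge1/2$ and $V\le2\nu\Lambda\le\gamma u/8$.
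- If it is unsettled, then $u\ge\nu$ and $V\le\ell\,\tau(A)+\gamma u/8$.

In every case, $\sum_b\tau(b)(\mathbf 1\{A\ne b\}+u\chi)\ge u$ and $\sum_b(\pi_s(b)-\tau(b))_+\le u$. Since $\nu\le\gamma/32$, the second inequality in (10) follows.

*Step 4 (Rounds up to $s$).* Apply Lemma 7 to the players other than $i$, with
$$U=\hat g_s,\qquad \zeta=\xi(b)+\Lambda\mathbf 1\{g_s=b\ne\hat g_s\}.$$
Its hypothesis holds because, for $k\le s$,
$$m_k\ge\tfrac\gamma2\,\mathbb P_0(\hat g_s=b\text{ or }g_s=b\mid\mathcal F_{j,k})+\nu\,\mathbb E\big[(\pi_s(b)-\tau(b))_+\mid\mathcal F_{j,k}\big]\ge\nu\max\{w_k,\pi_k(b)\}.$$
Also $m_s\ge\ell\,\tau(b)+\xi(b)$, so by (10), $m_s$ dominates this player's factor in (9).

The initial value $m_0$ depends on $\mathbf a$ only through $b$. By (10) and Lemma 6(a),
$$\sum_bm_0(b)\le1-\gamma d_j(s)/4+1/M .$$
Conditioning on player $i$'s rewards fixes $A_i$ and $\beta_{i,s+1}$. Summing the bound of Lemma 7 over the other components of $\mathbf a$ gives
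$$\mathbb E[\Phi_i\mid\mathcal F_{i,t}]\le e^2\prod_{j\ne i}\big(1-\gamma d_j(s)/4+1/M\big)\le Ce^{-\gamma d(s)/4}.$$

*Step 5 (Summing over rounds).* Group the times $s$ by $k=\lfloor d(s)\rfloor$. Apply (4) and Lemma 6(c) at the first time in a group. Over that group, $\sum_s\sum_i\mathbb E\beta_{i,s+1}\le C\nu^{-1}(k+2)\log M$. The terms (9) therefore total at most
$$\frac{C\Lambda^2\log M}{\nu^3\alpha_0}\sum_{k\ge0}(k+2)e^{-\gamma k/4}\le C\Lambda^{10}\,\frac{\log M}{\alpha_0}\le C\Lambda^{10}(1+y).\qquad\square$$

**Theorem 9.** Every strategy has $R_T\ge\Delta T/4$ whenever $2n\le T\le Nn/(4\Gamma)$. Consequently $S\le Ce^{19\sqrt y}\log M$.

*Proof:* We first show that freezing is unlikely. Let $\alpha=4(\log M)/x\ge1$. In a round that updates $\ell^{\mathbf a}_j$, the conditional $\mathbb Q_{\mathbf a}$-mean of $(1+Y)^{\pm\alpha}$ is
$$\mathbb E(1+Y)^{1\pm\alpha}\le1+\alpha^2h^2e^{\omega(\alpha+1)},$$
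by Taylor's theorem. Since $\omega\alpha\le4\sqrt y$, our choice of $n$ gives $n\alpha^2h^2e^{\omega(\alpha+1)}\le\log M$.

Dividing $(\ell^{\mathbf a}_j)^{\pm\alpha}$ by the displayed bound at each update produces nonnegative supermartingales. By the maximal inequality, a given factor freezes with $\mathbb Q_{\mathbf a}$-probability at most $2Me^{-\alpha x}=2M^{-3}$.

By Lemma 8 and Markov's inequality,
$$\frac1N\sum_{\mathbf a}\mathbb Q_{\mathbf a}\big(n_{\mathbf a}(T)\ge n\big)\le\frac{\Gamma T}{Nn}\le\frac14 .$$
With average probability at least $1/2$, therefore, no factor freezes and $n_{\mathbf a}(T)<n$. On this event $\mathcal L^{\mathbf a}_T$ is the true likelihood ratio, so the event has the same probability under the true law. Hence $R_T\ge\Delta(T-n)/2\ge\Delta T/4$. Averaging over seeds extends this to randomized strategies.

Since $N\ge2^M$ and $\Gamma=M^{o(1)}$, we may take $T=\lfloor Nn/(4\Gamma)\rfloor$. Then
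$$S\le\frac{C\Gamma}{nD}\le C\Lambda^{18}(1+y)\log M\le Ce^{19\sqrt y}\log M.\qquad\square$$

This completes the proof of (1). Table I compares the three problems.

**Table I. Optimal speedup over one observer**

| Problem | Small gap ($\omega\le1/\log M$) | Rare outcomes ($\omega$ fixed) |
|---|---|---|
| A (Remark 1) | $\Theta(1)$ | $\Theta(1)$ |
| B (Remark 1) | $\Theta(M)$ | $\Theta(M)$ |
| C (Theorems 4, 5, 9) | $\Theta(\log M)$ | $\exp(\Theta(\sqrt{\log M}))$ |

## VI. Discussion and Conclusion

In Problem C a team can search faster than one observer by an unbounded factor, but it loses a factor $M^{1-o(1)}$ against a team that sees its own actions. The single-observer rate is not a lower bound because each player's rewards depend on what its teammates have seen.

**Why extreme means help twice.** The improvement near zero and one in [5] comes from the small variance, and one observer enjoys it too. Definition (2) divides that effect out. The further gain in Theorem 5 comes from the Poisson tails of rare counts. Only a team can exploit these tails, because it is the most extreme of many observations that triggers a move.

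**Unknown means.** For $T\ge MN$, take $p=1/2$ and $\Delta=c\sqrt{N/(T\log M)}$ with $c$ small. Theorem 9 then shows that the minimax regret of Problem C over all Bernoulli instances is at least $c\sqrt{K^MT/\log M}$. Our algorithms use the known means $p$ and $q$. We have not shown that this rate is attainable for arbitrary unknown means.

**The constant in the exponent.** For small gaps, the bounds match up to a constant factor. For rare outcomes they match only up to a constant in the exponent, which (1) places between $1/2$ and $19$. Neither value has been optimized. Rare successes and rare failures called for different algorithms, and it remains open whether they have the same constant.
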